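# Periodic Coverage Control: A Topological Obstruction and a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic coverage control deploys mobile agents against a demand that repeats in time. A recent tracker-planner framework re-optimizes periodic trajectories inside time-varying Voronoi cells and converges to a locally optimal plan. We determine how close to the global optimum any planner of this kind can get. We consider small, speed-limited planar agents (single integrators or reversible unicycles) that move less than their diameter per sample, and plans that share the period of the demand. In this setting, updates inside convex cells conserve the linking number of every pair of agents. For each $M\ge2$, we construct smooth densities on which every plan that $2M-2$ agents can reach from rest is worse than the best $M$-agent plan by an arbitrarily large factor. Conversely, $2M$ agents can always reach a plan that matches the $M$-agent optimum, up to an error that vanishes with the agent size. For large fleets of equal size, the worst-case ratio of the best cost reachable from rest to the optimal cost is exactly two. We also prove lower bounds for warm starts and for densities of bounded contrast.

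## I. Introduction

*Coverage control* positions a fleet so that demand, described by a density, is close to some agent [1]. Many demands are periodic, and for these it is natural to plan one closed trajectory per agent.

Eberhard, Köhler, Hüsser, Zeilinger and Carron [2] give a distributed method for this task. The fleet starts at rest. Each agent repeatedly optimizes its whole periodic trajectory inside a sequence of tightened Voronoi cells, and a model predictive controller (MPC) tracks the result. Every iterate is collision-free, and the iterates converge to a plan that is optimal for its own cells.

One might hope to obtain near-optimal plans by choosing better starting positions, using other convex cells, or perturbing the iterates. We show that none of these changes suffices. The cells that prevent collisions also fix how often any two agents circle each other per period, and in the worst case this wastes half of the fleet.

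#### Related Work

Lloyd-type coverage [1] has been extended to constrained dynamics [3] and to moving densities [2], [4]–[6]. These works address safety, update rates, and convergence to or tracking of local optima. Poor local optima are already known in static coverage [7]. There, however, a suitable random choice of starting positions gives an expected approximation ratio of $O(\log M)$ [8]. Our lower bounds hold for all starting positions, and for every reachable plan rather than only for fixed points.

Classifying planar motions by braids is a well-established idea. It has been used for periodic orbits [9], optimal coordination [10], and distributed planning with winding numbers [11]. Closest to our work, Kasaura, Yonetani and Nishimura [12] observe that optimized periodic plans depend on the homotopy class of the initial plan. Kasaura [13] shows experimentally that searching over classes improves multi-agent trajectories. Our conservation law adapts this known principle to discrete updates, which may be large and globally optimal within their cells. The main contribution is the sharp cost of the restriction, for which we know of no earlier bound. The construction is a constant-speed variant of the classical Tusi couple, and the comparison between fleets of different sizes is resource augmentation in the sense of [14].

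#### Contributions

In the setting of Section II, we prove the following.

- From rest, $2M-2$ agents cannot approximate the $M$-agent optimum within any factor. For $M$ a power of two, any fixed number of density-independent warm starts still requires $(2-o(1))M$ agents (Theorem 1).
- From rest, $2M$ sufficiently small agents can reach a plan that matches the $M$-agent optimum to any given accuracy (Theorem 2).
- In the limit of small agents and then large fleets, the worst-case cost ratio is exactly two (Theorem 3).
- For densities with values in $[1,\kappa]$ on a family of squares, the worst-case ratio has order $\sqrt\kappa$. Parking the fleet on a grid already achieves this order (Theorem 4).

#### Outline

Section II defines the planners and Section III proves the conservation law. Section IV establishes the factor of two, and Section V treats bounded contrast. Sections VI and VII discuss the results and conclude. Two proofs are given in the appendix.

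#### Notation

We write $e_\theta=(\cos\theta,\sin\theta)$, $\mathbb B_r$ for the closed disk of radius $r$ about the origin, and $\ominus$ for the Pontryagin difference. The distance from $t$ to $2\pi\mathbb Z$ is $|t|_\circ$.

## II. Problem Formulation

### A. Dynamics and Constraints

Agents move in a compact convex set $\mathbb A\subset\mathbb R^2$ with nonempty interior. Units are chosen so that the period is $2\pi$ and the top speed is one. The agents are either all single integrators or all unicycles:

$$\dot p=u,\ \ \|u\|\le1,\qquad\text{or}\qquad \dot p=v\,e_\psi,\ \ \dot\psi=\omega,\ \ |v|,|\omega|\le1. \tag{1}$$

The heading $\psi$ is taken modulo $2\pi$. Inputs are held constant over sampling intervals of length $h=2\pi/T$, with $T\in\mathbb N$.

Each agent has a safety radius $R$, which corresponds to $R_{\max}+\epsilon$ in [2]. A *plan* is a $T$-periodic sampled solution of (1) for each agent, with positions satisfying

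$$p_{i,k}\in\mathbb A\ominus\mathbb B_R,\qquad \|p_{i,k}-p_{j,k}\|\ge2R\quad(i\ne j).$$

A *rest plan* is a plan with zero inputs. We write $p_i(t)$ for the piecewise linear interpolation with $p_i(kh)=p_{i,k}$. It is $2\pi$-periodic and $1$-Lipschitz.

**Assumption 1.** The discretization satisfies $h<2R$.

This assumption is in force throughout. The experiments in [2] use a sampling time of $33$ ms and $R=0.06$ m, so it holds there for any speed limit below $3.6$ m/s.

A statement holds *for all fine discretizations* if, for some $R_0>0$, it holds whenever $h<2R\le2R_0$. Limits as $R\to0$ are taken over all such pairs $(R,h)$.

### B. Coverage Control

A *density* is a continuous function $\phi:\mathbb A\times\mathbb R\to[0,\infty)$ that is $2\pi$-periodic in time. The locational cost and the cost of a plan are

$$H(p,t)=\int_{\mathbb A}\min_i\|q-p_i\|^2\phi(q,t)\,dq,\qquad J(p)=\frac1T\sum_{k=0}^{T-1}H\big(p(kh),kh\big).$$

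Let $J_M^{\rm opt}$ be the infimum of $J$ over plans with $M$ agents. Up to the factor $1/T$, this is the periodic coverage problem of [2].

### C. Cell-Based Planners

**Definition 1.** A plan $p'$ is a *cell update* of a plan $p$ if, for every $k$ and $i\neq j$, there is a unit vector $\nu$ with

$$\nu^\top(p_{i,k}-p_{j,k})\ge2R,\qquad \nu^\top(p'_{i,k}-p'_{j,k})\ge2R. \tag{2}$$

A plan is *reachable* from $p$ if finitely many cell updates lead to it.

Let $J_N^{\rm rest}$ be the infimum of $J$ over all $N$-agent plans reachable from some rest plan. Both the rest plan and the updates may depend on the density, and the updates may increase the cost.

Suppose that $p_{i,k}$ and $p'_{i,k}$ both lie in $\mathbb W_{i,k}\ominus\mathbb B_R$, where the cells at each time $k$ are convex and have disjoint interiors. A line separating two cells then gives (2). If the cells are the Voronoi cells of $p$, we call $p'$ a *Voronoi update*.

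Every reference update in Algorithms 1 and 2 of [2] is a cell update, once references are indexed by absolute time modulo $T$. Indeed, the active partition is either the Voronoi partition of the current reference or the partition in which that reference was computed. In both cases, its tightened cells contain the old and the new reference. Algorithm 2 starts from rest, whereas Algorithm 1 accepts any initial plan. Definition 1 also covers centralized schemes that linearize the collision constraints about a feasible iterate.

## III. Conservation of Linking Numbers

The curve $p_i(t)-p_j(t)$ is $2$-Lipschitz and has norm at least $2R$ at the samples. Its norm is therefore always at least $2R-h>0$.

**Definition 2.** The *linking number* of agents $i$ and $j$ is the winding number of $p_i-p_j$ about the origin over one period. The agents are *linked* if it is nonzero.

**Proposition 1.** Cell updates conserve all linking numbers. In particular, no two agents are linked in a plan reachable from rest.

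*Proof.* For $\lambda\in[0,1]$, let $r^\lambda=(1-\lambda)(p_i-p_j)+\lambda(p_i'-p_j')$. This closed curve is $2$-Lipschitz, and (2) gives $\|r^\lambda(kh)\|\ge2R$. Every time is within $h/2$ of a sample, so $\|r^\lambda(t)\|\ge2R-h>0$. Thus $r^\lambda$ is a homotopy that avoids the origin. ∎

We will also use a standard fact: closed curves $r,r'$ with $\|r'(t)-r(t)\|<\|r(t)\|$ for all $t$ have the same winding number.

## IV. The Factor of Two

We construct a demand in which an agent can serve two requests only by shuttling between them. Agents that shuttle between different pairs of requests will necessarily be linked.

### A. A Ring of Timed Requests

Define

$$\Lambda(t)=\tfrac\pi2-|t|_\circ,\qquad z_\theta(t)=\Lambda(t-\theta)\,e_\theta .$$

The point $z_\theta$ moves back and forth along a diameter at unit speed. It is at $\frac\pi2e_\theta$ at time $\theta$ and at the opposite end at time $\theta+\pi$. Note that $z_{\theta+\pi}=z_\theta$.

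**Lemma 1.** For $0<\alpha<\pi$, the curve $z_\theta-z_{\theta+\alpha}$ has winding number $-1$, and its norm is at least $\alpha(\pi-\alpha)/\pi$.

*Proof.* Put $s_1=\Lambda(t-\theta)$ and $s_2=\Lambda(t-\theta-\alpha)$. In the frame rotated by $\theta+\alpha/2$, the curve is

$$\big((s_1-s_2)\cos\tfrac\alpha2,\ -(s_1+s_2)\sin\tfrac\alpha2\big).$$

It is affine between the times $t-\theta=0,\alpha,\pi,\pi+\alpha,2\pi$. At the first four of these it equals $(A,-B)$, $(-A,-B)$, $(-A,B)$ and $(A,B)$, where $A=\alpha\cos\frac\alpha2$ and $B=(\pi-\alpha)\sin\frac\alpha2$. It therefore traverses a centered rectangle once clockwise. The norm bound follows from $\cos\frac\alpha2\ge(\pi-\alpha)/\pi$ and $\sin\frac\alpha2\ge\alpha/\pi$. ∎

Fix $M\ge2$ and a divisor $m\ge2$ of $M$, and set $\delta=1/(9M^2)$. We use $M/m$ rings, with centers $c=(7l,0)$ for $0\le l<M/m$. We assume that $\mathbb A$ contains the disk of radius $2$ about each center.

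A *request* is a pair $(c,\theta)$ with $\theta\in\frac\pi m\mathbb Z$ modulo $2\pi$. There are $2M$ requests, lying in opposite pairs on $M$ diameters. Agent $i$ *serves* $(c,\theta)$ if

$$\|p_i(\theta)-c-\tfrac\pi2e_\theta\|\le\delta .$$

An agent that serves more than one request is a *shuttle*. For distinct diameters of one ring, Lemma 1 gives

$$\|z_\theta(t)-z_{\theta'}(t)\|\ge\frac\pi m\Big(1-\frac1m\Big)\ge\frac{\pi}{2m}. \tag{3}$$

**Lemma 2.** In any plan, the following hold.

*I)* A shuttle serves exactly two requests, at the ends of one diameter.

*II)* Shuttles on different diameters of the same ring are linked. Shuttles on different rings are not.

*Proof.* *I)* A periodic unit-speed trajectory has diameter at most $\pi$. Requests on different rings are at least $7-\pi>\pi+2\delta$ apart, so no agent serves two rings.

Suppose that an agent serves $(c,\theta)$ and $(c,\theta')$, with $\alpha=|\theta-\theta'|_\circ\in(0,\pi)$. The speed limit requires

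$$\pi\sin\tfrac\alpha2-\alpha\le2\delta .$$

The left side is concave on $[0,\pi]$, vanishes at both ends, and exceeds $1/2$ at $\pi/2$. On $[\pi/m,\pi-\pi/m]$ it therefore exceeds $1/m>2\delta$, a contradiction.

*II)* Let agent $i$ serve $(c,\theta)$ and $(c,\theta+\pi)$, and translate so that $c=0$. Put $\lambda=|t-\theta|_\circ/\pi$ and $b=\frac\pi2e_\theta$. Then $z_\theta(t)=(1-\lambda)b+\lambda(-b)$, and

$$\begin{aligned}\|p_i(t)-z_\theta(t)\|^2&=(1-\lambda)\|p_i(t)-b\|^2+\lambda\|p_i(t)+b\|^2-\lambda(1-\lambda)\pi^2\\&\le(1-\lambda)(\lambda\pi+\delta)^2+\lambda\big((1-\lambda)\pi+\delta\big)^2-\lambda(1-\lambda)\pi^2\\&=4\lambda(1-\lambda)\pi\delta+\delta^2\le4\delta .\end{aligned}$$

Each shuttle thus stays within $2/(3M)$ of its ideal path. For two shuttles on different diameters of one ring, the relative position is within $4/(3M)<\pi/(2m)$ of $z_\theta-z_{\theta'}$. By (3) and Lemma 1, their linking number is $-1$. Shuttles on different rings stay in disjoint disks of radius $2$, so their linking number is zero. ∎

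We now turn the requests into a density. Take $0<\sigma\le\delta/6$. Let $g$ be a smooth probability density supported in $\mathbb B_\sigma$. Let $w\ge0$ be smooth and $2\pi$-periodic, with mean one and support in $\{|t|_\circ\le\sigma\}$. Define

$$\phi_m(q,t)=\sum_{(c,\theta)}w(t-\theta)\;g\big(q-c-(\tfrac\pi2-\sigma)e_\theta\big). \tag{4}$$

We call each summand a *pulse*. Its sampled weight $\bar w_\theta=\frac1T\sum_kw(kh-\theta)$ tends to one as $R\to0$.

While a pulse is active, an agent is within $\sigma$ of its position at time $\theta$. The spatial support of the pulse is within $2\sigma$ of $c+\frac\pi2e_\theta$. Hence any agent that does not serve the request satisfies

$$\operatorname{dist}\big(p_i(t),\text{ support of the pulse}\big)\ge\delta-3\sigma\ge\delta/2\qquad(|t-\theta|_\circ\le\sigma). \tag{5}$$

**Proposition 2.** For the density $\phi_m$ and all fine discretizations, the following hold.

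*I)* $J_M^{\rm opt}\le4M\sigma^2$.

*II)* Every $N$-agent plan with $J<\delta^2/8$ contains a set $\mathcal S$ of at least $2M-N$ agents that splits into at most $M/m$ groups of size at most $m$. Two agents of $\mathcal S$ are linked exactly when they belong to the same group.

*Proof.* Take the discretization fine enough that every $\bar w_\theta$ lies in $[\frac12,2]$.

*I)* Define $\tilde z_\theta$ like $z_\theta$, with $\Lambda$ clipped to $[-\frac\pi2+\sigma,\frac\pi2-\sigma]$. On each diameter, let one agent follow the samples of $c+\tilde z_\theta$. Both models in (1) can do this, the unicycle with constant heading. By (3), the agents stay at least $\pi/(2m)-2\sigma>0$ apart, so this is a plan for small $R$. An agent rests at the center of each pulse while it is active. Each of the $2M$ pulses therefore costs at most $2\sigma^2$.

*II)* By (5), an unserved request costs at least $\delta^2/8$. So every request is served, and we choose one serving agent for each. By Lemma 2, no agent is chosen more than twice. The set $\mathcal S$ of agents chosen twice thus has at least $2M-N$ elements. They are shuttles on distinct diameters. Group them by ring and apply Lemma 2. ∎

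### B. Lower Bound

**Theorem 1.** Let $M\ge2$, $\Gamma>0$ and $\mathbb A\supseteq[-2,4M]\times[-2,2]$. There is a finite family of smooth positive densities such that the following hold for all fine discretizations.

*I)* (Start from rest) One density in the family satisfies
$$J_N^{\rm rest}\ge\Gamma\,J_M^{\rm opt}\qquad\text{for all }N\le2M-2 .$$

*II)* (Warm starts) Let $M$ be a power of two, let $Q\ge1$, and let
$$N<\Big(2-\sqrt{6Q/\log_2M}\Big)M .$$
For any $Q$ initial plans with $N$ agents, the family contains a density on which every plan reachable from any of them costs at least $\Gamma J_M^{\rm opt}$.

*Proof.* Use the densities $\phi_m+\varepsilon$, where $m\ge2$ divides $M$. By Proposition 2.I, sufficiently small $\sigma,\varepsilon>0$ give $J_M^{\rm opt}\le\delta^2/(8\Gamma)$ for all of them. Adding $\varepsilon$ only increases costs. It therefore suffices to prove the lower bound $\delta^2/8$ for a suitable $\phi_m$.

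*I)* Take $m=M$. By Proposition 2.II, a plan of cost below $\delta^2/8$ has at least $2M-N\ge2$ mutually linked agents. By Proposition 1, it is not reachable from rest.

*II)* Let $K=\log_2M$. Suppose that, for every $r\in\{1,\dots,K\}$, some initial plan can reach a cost below $\delta^2/8$ on $\phi_{2^r}$. Then a single initial plan does so for a set $I$ of at least $K/Q$ indices.

For $r\in I$, let $\mathcal S_r$ be the set from Proposition 2.II. By Proposition 1, the groups of all these sets are determined by one linking relation, that of the initial plan.

Let $r\le r'$. The agents in a group of $\mathcal S_{r'}$ are mutually linked. Those among them that belong to $\mathcal S_r$ therefore lie in one group of $\mathcal S_r$, and number at most $2^r$. Since $\mathcal S_{r'}$ has at most $M2^{-r'}$ groups,

$$|\mathcal S_r\cap\mathcal S_{r'}|\le M\,2^{-|r-r'|}.$$

Apply the Cauchy–Schwarz inequality to the number of sets containing each agent. Since $N<2M$,

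$$|I|^2(2M-N)^2\le\Big(\sum_{r\in I}|\mathcal S_r|\Big)^2\le N\sum_{r,r'\in I}|\mathcal S_r\cap\mathcal S_{r'}|\le3NM|I|\le6M^2|I| .$$

Thus $2M-N\le M\sqrt{6Q/K}$, contradicting the bound on $N$. ∎

### C. Matching Upper Bound

Twice the fleet suffices even against a stronger benchmark. Let $J_M^{\rm free}$ be the infimum of $\frac1{2\pi}\int_0^{2\pi}H(p(t),t)\,dt$ over all solutions of (1) for $M$ agents, with measurable inputs and positions in the interior of $\mathbb A$. Neither periodicity nor collision avoidance is imposed.

The continuous-time motion underlying a plan stays in the interior of $\mathbb A$, because $h/2<R$. Uniform continuity of $H$ then gives

$$J_M^{\rm free}\le\liminf_{R\to0}J_M^{\rm opt}. \tag{6}$$

**Theorem 2.** Fix a density, $\eta>0$, and $N\ge2M$ agents at rest at distinct interior points of $\mathbb A$. For all fine discretizations, finitely many Voronoi updates lead to a plan with

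$$J\le J_M^{\rm free}+\eta .$$

The change in states and inputs at each update can be made arbitrarily small.

The proof is in Appendix A. One half of the fleet works during the first half-period and retraces its path during the second. The other half does the opposite. The whole fleet then moves out and back along a single path, and such a plan can be grown gradually from rest.

The coupling constraint of [2] allows reference changes up to a fixed positive size, so these updates can also satisfy it.

### D. Large Fleets

In Theorem 1, the pulses narrow as $\Gamma$ grows. We now fix the density and compare large fleets of equal size. Define

$$C^{\rm opt}=\limsup_{N\to\infty}\,\limsup_{R\to0}NJ_N^{\rm opt},\qquad C^{\rm rest}=\limsup_{N\to\infty}\,\limsup_{R\to0}NJ_N^{\rm rest}.$$

Both are finite, as parking the agents on a grid shows.

We use Zador's theorem in the following form [15, Thm. 6.2]. For a compactly supported probability density $g$ on $\mathbb R^2$, let

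$$D_n=\min_{|S|\le n}\int\operatorname{dist}(q,S)^2g(q)\,dq .$$

Then $nD_n$ converges to some $Z\in(0,\infty)$.

**Theorem 3.** Every density satisfies $C^{\rm rest}\le2C^{\rm opt}$. If $\mathbb A\supseteq\mathbb B_2$, then for every $M\ge2$ there is a smooth density with

$$C^{\rm rest}\ge2(1-1/M)^2\,C^{\rm opt}>0 .$$

Hence the constant two cannot be improved.

*Proof.* The upper bound follows from Theorem 2 and (6), applied with $\lfloor N/2\rfloor$ benchmark agents. For the lower bound, use the single-ring density $\phi_M$ with $\sigma=\delta/6$.

*Optimal plans.* Put at least $n=\lfloor N/M\rfloor$ agents on each diameter. Let them follow translates of $\tilde z_\theta$ by distinct offsets in $\mathbb B_\sigma$. We choose the offsets to include an optimal set for $D_n$, which is possible because projection onto $\mathbb B_\sigma$ does not increase the error.

By (3), agents on different diameters stay at least $\pi/(2M)-4\sigma>0$ apart. For small $R$ this is a plan, and its cost is at most $\sum_\theta\bar w_\theta D_n$. Therefore $C^{\rm opt}\le2M^2Z$.

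*Plans reachable from rest.* By Proposition 1 and Lemma 2, all shuttles use the same diameter. Discard its two requests, or those of any diameter if there are no shuttles. Let $n_\theta$ agents serve the remaining request $\theta$. Then $\sum_\theta n_\theta\le N$.

Consider one pulse. By (5), replacing all agents that do not serve it with a single agent at its center does not increase its cost. The pulse thus costs at least $\bar w_\theta D_{n_\theta+1}$.

Given $\eta\in(0,1)$, choose $n_0\ge1$ such that $nD_n\ge(1-\eta)Z$ for $n\ge n_0$. Monotonicity of $D_n$ and the Cauchy–Schwarz inequality give

$$\sum_\theta D_{n_\theta+1}\ge\sum_\theta\frac{(1-\eta)Z}{n_\theta+n_0}\ge\frac{(1-\eta)Z\,(2M-2)^2}{N+2Mn_0}.$$

Let $R\to0$, then $N\to\infty$, then $\eta\to0$. We obtain $C^{\rm rest}\ge(2M-2)^2Z$, which gives the stated ratio. Finally, $C^{\rm opt}\ge C^{\rm rest}/2>0$. ∎

## V. Densities of Bounded Contrast

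The ring of requests forces agents to run at full speed. The obstruction does not depend on this. In the next example, the density lies between fixed positive bounds and its peaks move at any prescribed fraction $a$ of the top speed.

**Theorem 4.** Let $n\ge1$, $M=2n^2$, $a\in(0,1]$, $\kappa\ge1$ and $\mathbb A=[0,4na]^2$. For all fine discretizations, the following hold.

*I)* One rest plan satisfies $J\le2\pi\sqrt\kappa\,J_M^{\rm opt}$ for every density with $1\le\phi\le\kappa$.

*II)* There is a smooth density with $1\le\phi\le\kappa$, whose peaks move at speed $a$, such that
$$J_N^{\rm rest}\ge2^{-22}a\sqrt\kappa\;J_M^{\rm opt}\qquad\text{for all }N\le\Big(1+\frac a{32\pi}\Big)M .$$

The proof is in Appendix B, and the constants are not optimized.

Algorithm 1 of [2] never increases the cost. Started from the rest plan of part I, its worst-case approximation ratio on these squares is therefore $\Theta(\sqrt\kappa)$ for fixed $a$, uniformly in $n$. No cell-based planner started from rest achieves a better order.

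## VI. Discussion

### A. Consequences for Tracker-Planner MPC

Our results are consistent with the convergence theorems of [2], which claim local optimality. They show how far that claim can be strengthened. Since $J$ is continuous, the lower bounds pass to limits of references. They thus bound the long-run average cost of any closed loop that converges to such a limit.

Of the dynamics, the lower bounds on reachable costs use only the speed limit. They apply equally to speed-limited bicycles and double integrators. The models (1) are needed only to construct the good plans.

A better worst-case guarantee requires a structural change. One option is to compute a moving initial plan from the density. Others are to allow updates that violate (2), or to drop periodicity as in Algorithm 3 of [2].

### B. Limitations

Theorem 2 shows that suitable updates exist. It does not show that greedy descent finds them. Theorems 1 and 2 also leave open whether $2M-1$ agents always suffice.

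The sharp factor of two is proved for demands that require full speed. With a speed reserve, we prove only the smaller fleet overhead in Theorem 4. We do not treat three-dimensional motion, or plans whose period is a larger multiple of $2\pi$.

Finally, these are worst-case results. A rigidly translating formation has no linked pairs, so they imply no loss for the translating Gaussian tested in [2].

## VII. Conclusion

Under fine sampling, periodic planning inside convex cells conserves the linking numbers of a planar fleet. For small single integrators and reversible unicycles started from rest, we determined the worst-case cost of this conservation law. Matching the best plan of $M$ agents can require $2M-1$ agents, and $2M$ agents suffice to any given accuracy. For large fleets of equal size, the worst-case cost ratio is exactly two.

## References

[1] J. Cortés, S. Martínez, T. Karatas, and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robot. Autom.*, vol. 20, no. 2, 2004.

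[2] P. B. Eberhard, J. Köhler, O. Hüsser, M. N. Zeilinger, and A. Carron, "Time-varying coverage control: A distributed tracker-planner MPC framework," arXiv:2507.01567, 2025.

[3] R. Rickenbach, J. Köhler, A. Scampicchio, M. N. Zeilinger, and A. Carron, "Active learning-based model predictive coverage control," *IEEE Trans. Autom. Control*, vol. 69, no. 9, 2024.

[4] S. G. Lee, Y. Diaz-Mercado, and M. Egerstedt, "Multirobot control using time-varying density functions," *IEEE Trans. Robot.*, vol. 31, no. 2, 2015.

[5] J. Keene, C. Manzie, A. Chapman, and P. M. Dower, "Time-varying coverage via diffeomorphic coverage control," arXiv:2611.20489, 2026.

[6] P. Zhu, J. Shi, C. N. Jones, and A. A. Malikopoulos, "Adaptive event-triggered model predictive coverage control with average update-rate regulation," arXiv:2610.15325, 2026.

[7] A. Sadeghi, A. B. Asghar, and S. L. Smith, "Approximation algorithms for distributed multi-robot coverage in non-convex environments," arXiv:2005.02471, 2020.

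[8] A. Deshpande, "Guaranteed sensor coverage with the weighted-$D^2$ sampling," arXiv:1412.0301, 2014.

[9] C. Moore, "Braids in classical dynamics," *Phys. Rev. Lett.*, vol. 70, 1993.

[10] J. Hu, M. Prandini, and S. Sastry, "Optimal coordinated motions of multiple agents moving on a plane," *SIAM J. Control Optim.*, vol. 42, no. 2, 2003.

[11] G. Battocletti, D. Boskos, D. V. Dimarogonas, and B. De Schutter, "Distributed motion planning for multi-robot systems under topological constraints," arXiv:2610.10065, 2026.

[12] K. Kasaura, R. Yonetani, and M. Nishimura, "Periodic multi-agent path planning," arXiv:2301.10910, 2023.

[13] K. Kasaura, "Homotopy-aware multi-agent path planning on plane," *J. Artif. Intell. Res.*, vol. 85, 2026.

[14] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Commun. ACM*, vol. 28, no. 2, 1985.

[15] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

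## Appendix

### A. Proof of Theorem 2

Both models in (1) are translation invariant and linear in the input, with a convex symmetric input set. Negating the inputs and reversing their order retraces a trajectory. For $\lambda\in[0,1]$, holding $\lambda u$ for time $h$ has the same effect as holding $u$ for time $\lambda h$.

*Part 1: Folding the period.* Choose an $M$-agent state trajectory $x^*$ with cost at most $J_M^{\rm free}+\eta/3$. For $t\in[0,\pi]$ and $i\le M$, set

$$y_i(t)=x_i^*(t),\qquad y_{M+i}(t)=x_i^*(2\pi-t).$$

Any further agents rest at interior points. All $N$ components solve (1). For every $t\in[0,2\pi]$, the configuration $y(|t|_\circ)$ contains all positions of $x^*(t)$. Its locational cost is therefore no larger.

*Part 2: Removing collisions.* Translate the trajectory of agent $i$ by a small vector $\xi_i$. Agents $i$ and $j$ then meet only if $\xi_i-\xi_j$ lies on a fixed Lipschitz curve, which has zero area. Almost every choice of translations thus avoids all collisions.

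Choose the translations small enough to keep the agents in the interior and to add at most $\eta/3$ to the cost. We keep the name $y$ for the result.

Configurations of $N$ distinct labeled points in an open convex planar set form a path-connected space. Fix a path from the given rest configuration to $y(0)$, interpolating the headings if there are any. By compactness, there is $\rho>0$ such that all pairwise distances and all distances to the boundary are at least $4\rho$, both on this path and along $y$.

*Part 3: Sampling.* Let $k_0=\lfloor T/2\rfloor$. For $k<k_0$, let $u_k$ be the average input of $y$ on $[kh,(k+1)h]$. Let $y^h$ be the trajectory from $y(0)$ under these inputs.

As $h\to0$, the input error tends to zero in $L^1$. By Grönwall's inequality, $y^h-y\to0$ uniformly on $[0,k_0h]$. For fine discretizations, $y^h$ therefore keeps all the above distances at least $3\rho$, and $R\le\rho$.

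For $\tau\in[0,k_0h]$, define

$$x_k^\tau=y^h\big(\min\{|kh|_\circ,\tau\}\big).$$

Step $k<k_0$ is realized by the input $\lambda_ku_k$, where $\lambda_k$ is $\tau/h-k$ clipped to $[0,1]$. The last $k_0$ steps use the negated inputs in reverse order. If $T$ is odd, the middle step uses zero input.

Thus $x^\tau$ is a plan whose states and inputs are continuous in $\tau$. At $\tau=0$, it is the rest plan at $y(0)$. At $\tau=k_0h$, its cost converges as $h\to0$ to the average cost of $y(|t|_\circ)$. This cost is therefore at most $J_M^{\rm free}+\eta$ for fine discretizations.

*Part 4: Voronoi updates.* Concatenate the path of rest plans from Part 2 with the family $x^\tau$. Subdivide the result so that consecutive plans differ by at most $\rho/2$ in every position.

The disk of radius $3\rho/2$ about an old position lies in its Voronoi cell. It contains the disk of radius $R$ about the new position. Every step is therefore a Voronoi update, and a finer subdivision makes the steps arbitrarily small. ∎

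### B. Proof of Theorem 4

Let $L=4na$, and divide $\mathbb A$ into $n^2$ squares of side $4a$.

*I)* Park one agent at the center of each square and the others at distinct interior points. Every point of $\mathbb A$ is within squared distance $8a^2=L^2/M$ of an agent. The cost at time $t$ is thus at most $\mu L^2/M$, where $\mu=\int_{\mathbb A}\phi(q,t)\,dq$.

Now take any $M$ positions. The points within squared distance $s$ of them have area at most $\pi Ms$. Since $\phi\le\kappa$,

$$H\ge\int_0^\infty\max\{\mu-\kappa\pi Ms,0\}\,ds=\frac{\mu^2}{2\pi\kappa M}.$$

Since $\phi\ge1$, the same argument for the constant density gives $H\ge L^4/(2\pi M)$. The geometric mean of the two bounds is $\mu L^2/(2\pi\sqrt\kappa M)$. Averaging over the samples proves the claim.

*II)* In the square with center $c$, place two *targets* at $c\pm ae_t$. This gives $M$ targets $\zeta_j(t)$, always at least $2a$ apart. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,\frac12]$ and to zero on $[1,\infty)$. Set

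$$\sigma=\frac{a}{4\kappa^{1/4}},\qquad \phi(q,t)=1+(\kappa-1)\sum_j\chi\Big(\frac{\|q-\zeta_j(t)\|}{\sigma}\Big).$$

*Part 1: A good plan.* Both models can follow the targets exactly at the samples. The nearer of $c\pm ae_t$ is within squared distance $\|q-c\|^2+a^2$ of $q$. Each square therefore costs at most

$$\tfrac{176}{3}a^4+\kappa\pi\sigma^4<64a^4 .$$

Hence $J_M^{\rm opt}\le2^5Ma^4$.

*Part 2: Agents must leave the targets.* Consider a plan reachable from rest. The function $d_i(t)=\min_j\|p_i(t)-\zeta_j(t)\|$ is $2$-Lipschitz. Call agent $i$ *attached* if $d_i(t)<3a/4$ for all $t$. By continuity, it then stays within this distance of one fixed target.

Suppose that both targets of a square had attached agents. Their relative position would stay within $3a/2$ of $2ae_t$, so they would be linked. Proposition 1 excludes this. The set $G$ of targets without an attached agent thus has $|G|\ge M/2$.

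Put $\beta=a/(8\pi)$. The number of unattached agents is at most

$$N-(M-|G|)\le|G|+\beta M/4 .$$

Each unattached agent has $d_i\ge3a/4$ at some time, and hence $d_i>a/4$ on an open interval of length $a/2$. For $h\le a/4$, this interval contains at least $a/(4h)=\beta T$ samples.

*Part 3: Neglected targets.* Call a target in $G$ *neglected* at a sample if no agent is within $a/4$ of it. Only unattached agents can be that close to a target in $G$, and each is close to at most one. The average number of neglected targets is therefore at least

$$|G|-(1-\beta)\big(|G|+\beta M/4\big)\ge\beta M/4 .$$

On the disk of radius $\sigma/2$ about a neglected target, $\phi=\kappa$ and every agent is at least $a/8$ away. These disks are disjoint, so

$$J\ge\frac{\beta M}4\cdot\kappa\pi\Big(\frac\sigma2\Big)^2\Big(\frac a8\Big)^2=2^{-17}Ma^5\sqrt\kappa .$$

Dividing by the bound from Part 1 completes the proof. ∎
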